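\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Lap}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1.}}

\begin{document}

\title[The growth curve of an age dependent branching process]{The growth curve of an age dependent branching process: identifiability, likelihood and nonparametric estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what can be learnt about a Bellman-Harris population from a single growth curve. Each cell splits into $m\geq 2$ cells at the end of its life, and only the number of living cells is recorded, in continuous time. The division times are known but the dividing cells are not, so the likelihood is a sum over all compatible genealogies. We prove that one growth curve identifies the lifetime distribution, with no assumption on it: distinct distributions give mutually singular laws. When the division rate $B$ is bounded above and below, we prove that the hidden genealogy can be integrated out. From time $s$ to infinity, the growth curve is a Hawkes process, up to an error in total variation that is exponentially small in $s$. Its kernel solves a Wiener-Hopf equation which pairs the lifetime density with its biased version, and which can be inverted explicitly. We deduce that the minimax rate for estimating a $\beta$-smooth division rate from the curve on $[0,T]$ is $T^{-\beta/(2\beta+1)}$, however slowly the age distribution reaches equilibrium.
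\end{abstract}

\maketitle

\section{\textsc{Introduction}}

\subsection{Motivation}

Counting is the simplest measurement that can be made on a proliferating population, and often the only one available. Consider the Bellman-Harris model \cite{Harris}. Starting from one newborn cell, every cell lives for an independent random time with distribution $F$ and is then replaced by $m\geq2$ newborn cells. When $F$ has a density $f$, the model is equivalently described by the division rate $B(x)=f(x)/\int_x^\infty f$. The number $N_t$ of living cells grows like $e^{\lambda t}$, where the Malthus parameter $\lambda$ is the positive zero of
\begin{equation}\label{defA}
A(z)=1-m\int_0^\infty e^{-zx}F(dx).
\end{equation}
At first order, the growth curve $(N_t)_{t\geq0}$ thus reveals one number. How much more it says about $F$ is an old question \cite{HC}, which microfluidic experiments have brought back \cite{Olaye}.

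Hoffmann and Olivier \cite{HO} showed that nonparametric inference on $B$ is very sensitive to what is observed. From the ages of all cells over $[0,T]$, they estimate a $\beta$-smooth $B$ at the optimal rate $\exp(-\lambda\frac{\beta}{2\beta+1}T)$, provided a tagged cell reaches equilibrium fast enough. They also argue that keeping only the ages at time $T$ replaces $2\beta+1$ by $2\beta+3$. Here we remove the ages altogether. The growth curve still displays every birth time and every death time of the complete data. All that is lost is which death goes with which birth.

\subsection{Objectives and results}

\subsubsection*{Observation scheme}
We observe one path $(N_t,t\in[0,T])$ and let $T\to\infty$. The integer $m$ is fixed, and $m=2$ is binary fission. Three obstacles appear.
\begin{itemize}
\item[{\bf 1)}] {\it Missing labels.} No lifetime is observed except that of the ancestor. The likelihood is a sum over all the ways of matching deaths with earlier births, and there are about $e^{\lambda T}$ of each.
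\item[{\bf 2)}] {\it No replication.} The law of the process determines $F$ through its first jump, but this says nothing about what one path determines. For the Galton-Watson process, Lockhart \cite{Lockhart} proved that one sequence of generation sizes reveals only the mean, the variance and the lattice of the offspring distribution.
\item[{\bf 3)}] {\it Oscillations.} Every non-real zero of $A$ to the right of the {\it critical line} $\re z=\lambda/2$ adds to $N_t$ an oscillation of random amplitude, exponentially larger than the demographic noise \cite{IKM}. These zeros are unknown, and they may be multiple or arbitrarily close to the line.
\end{itemize}

\subsubsection*{Main results}
We first show that there is no analogue of Lockhart's obstruction for lifetimes. Any two distinct distributions on $(0,\infty)$ give mutually singular growth curves (Theorem~\ref{thm:ident}).

Our central result, Theorem~\ref{thm:lin}, removes obstacle 1). For $B$ bounded above and below, the conditional intensity of divisions given the past of the curve is asymptotically the linear expression
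$$\sum_{\text{cells }u\text{ born before }t}k_B(t-\text{birth time of }u).$$
The sum runs over dead as well as living cells, so it can be computed from the data. The kernel $k_B$ is explicit. The approximation is accurate enough to control the total variation distance on an infinite time interval. In particular, the exact log-likelihood and that of a Hawkes process \cite{Hawkes} differ by a quantity which converges almost surely as $T\to\infty$. The proof rests on an exact identity, obtained by exchanging the fates of a dead cell and a living one.

The map $B\mapsto k_B$ has an explicit and stable inverse (Proposition~\ref{prop:inv}). We use it to construct an estimator of $B$ with rate $T^{-\beta/(2\beta+1)}$, with no condition on the zeros of $A$ (Theorem~\ref{thm:up}). This rate is optimal around every interior point of the parameter class (Theorem~\ref{thm:low}). Erasing the labels therefore reduces the effective sample size from $e^{\lambda T}$ to $T$.

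Earlier statistical work on counts is, as far as we know, parametric or based on replicated populations. Hoel and Crump \cite{HC} and Hyrien \cite{Hyrien} fit parametric families without computing the likelihood. Chen and Hyrien \cite{CH} study identifiability from the distribution of the population size, and Baldassarri {\it et al.}\ \cite{BMW} use moments in an ergodic model. The closest work is that of Olay\'e {\it et al.}\ \cite{Olaye}, who recover the two parameters of a Gamma lifetime from the fluctuations of $N_{t+\delta}-e^{\lambda\delta}N_t$. They rely on the central limit theorem of Iksanov, Kolesko and Meiners \cite{IKM}. The variance in our Lemma~\ref{lem:energy} and the variables $W(z)$ at the zeros of $A$ also appear in \cite{IKM}.

It is classical that the best {\it linear} predictor of a stationary point process solves a Wiener-Hopf equation, see for instance \cite{AC}. The content of Theorem~\ref{thm:lin} is that no nonlinear predictor does appreciably better here. Its nearest relative is the expansion of Harchaoui, Liu and Pal \cite{HLP} for random matchings of two independent samples, and our system \eqref{system} is the counterpart of their first order equations. Our exchange argument is in the spirit of Stein \cite{Stein}. For the upper bound we borrow the least squares contrast used for Hawkes processes in \cite{RBS} and the block small-ball method of \cite{SMTJR}.

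\subsubsection*{Organisation of the paper}
Section~\ref{sec:law} defines the kernel and states the results on the law of the growth curve. Section~\ref{sec:stat} contains the statistical results and a discussion. The proofs are in Section~\ref{sec:proofs}, except for the deterministic arguments, which are in the appendix (Section~\ref{sec:app}).

\section{\textsc{The law of the growth curve}}\label{sec:law}

\subsection{The model}

Let $\mathcal T=\bigcup_{j\geq0}\{1,\dots,m\}^j$, and let $(\zeta_u,u\in\mathcal T)$ be independent with distribution $F$ on $(0,\infty)$. The cell $u$, of generation $|u|$, is born at time $b_u=\sum_{v\prec u}\zeta_v$ and dies at time $d_u=b_u+\zeta_u$. Set
$$\partial\mathcal T_t=\{u:b_u\leq t<d_u\},\qquad N_t=|\partial\mathcal T_t|,\qquad Z=\sum_u\delta_{b_u},\qquad D=\sum_u\delta_{d_u}.$$
Since $Z=\delta_0+mD$ and $N_t=1+(m-1)D([0,t])$, observing $N$, $Z$ or $D$ is the same thing. Note that $Z([0,t])\leq 2N_t$. We write $(\mathcal G_t)$ for the filtration of $N$ and $(\mathcal F_t)$ for that of the whole tree. The law of $(N_t)_{t\geq0}$ is denoted by $\PP_F$ or $\PP_B$.

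Functions on $(0,\infty)$ are extended by $0$ to $(-\infty,0]$, so that
$$g*Z(t)=\sum_{b_u<t}g(t-b_u)$$
is predictable. The Laplace transform is denoted by $\Lap$. We write $|g|_{p,\theta}$ for the $L^p(0,\infty)$ norm of $e^{-\theta x}g(x)$, with the supremum norm when $p=\infty$, and
$$|g|_\infty=|g|_{\infty,0},\qquad \|g\|=|g|_{2,\lambda/2},\qquad \|g\|_T=\|g\one_{[0,T]}\|.$$

\subsection{The limiting kernel}

Fix $0<c_0<c_1$. Let $\mathcal B$ be the set of measurable division rates with $c_0\leq B\leq c_1$, as in \cite{HO}. For $B\in\mathcal B$, put
$$S(x)=e^{-\int_0^xB},\qquad f=BS,\qquad f_H(x)=me^{-\lambda x}f(x).$$
Comparison with constant rates gives $(m-1)c_0\leq\lambda\leq(m-1)c_1$. The probability density $f_H$ is the biased lifetime density of \cite{HO}, which describes the age of a cell seen dividing. Consider the linear system on $(0,\infty)$
\begin{equation}\label{system}
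q=f+f*a,\qquad a=\mathcal Pq,\qquad\text{where}\quad \mathcal Pq(x)=\int_0^\infty q(x+y)f_H(y)dy.
\end{equation}
The first equation goes forward from a birth to the corresponding death. The second goes backward from a death to the corresponding birth.

\begin{prop}\label{prop:kernel}
For $B\in\mathcal B$, the system \eqref{system} has a unique bounded solution, and $c_0\leq q,a\leq c_1$. The kernel
$$k=k_B=q-a/m$$
satisfies $1-m\Lap k=(1+\Lap a)A$. The factor $1+\Lap a$ has no zero in $\re z\geq\lambda/2$, and
\begin{equation}\label{WH}
|1+\Lap a|^2\big(1-m|\Lap f|^2\big)=1\quad\text{on the critical line.}
\end{equation}
\end{prop}

\subsection{Identifiability and linearisation}

\begin{thm}[One curve identifies the lifetime distribution]\label{thm:ident}
If $F\neq F'$ are arbitrary probability distributions on $(0,\infty)$, then $\PP_F$ and $\PP_{F'}$ are mutually singular.
\end{thm}

For $B\in\mathcal B$, let $I_t$ be the $(\mathcal G_t)$-predictable intensity of $D$. By the innovation theorem \cite{Bremaud}, for almost every $t$,
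$$I_t=\E\Big[\sum_{u\in\partial\mathcal T_t}B(t-b_u)\,\Big|\,\mathcal G_t\Big],$$
and we may take $c_0N_{t-}\leq I_t\leq c_1N_{t-}$. We compare $I_t$ with
$$L_t=k_B*Z(t),\qquad L_t^+=\max\{L_t,c_0N_{t-}\}.$$
The floor only serves to make $L^+$ an intensity when $k_B$ changes sign. Let $\QQ_B^s$ be the law of the growth curve whose divisions have intensity $I_t$ for $t\leq s$ and $L_t^+$ for $t>s$.

\begin{thm}[The growth curve is asymptotically a Hawkes process]\label{thm:lin}
There are $C,\gamma>0$, depending only on $m,c_0,c_1$, such that for all $B\in\mathcal B$ and $s\geq0$,
\begin{equation}\label{filter}
\PP_B\Big(\int_s^\infty\frac{(I_t-L_t)^2}{N_t}dt>e^{-2\gamma s}\Big)\leq Ce^{-\gamma s},
\end{equation}
and, as laws of paths on the whole of $[0,\infty)$,
\begin{equation}\label{TV}
\|\PP_B-\QQ^s_B\|_{TV}\leq Ce^{-\gamma s}.
\end{equation}
In particular $\PP_B\ll\QQ_B^0$, and the difference between the exact log-likelihood $\int_0^T\log I_t\,D(dt)-\int_0^TI_t\,dt$ and the explicit expression $\int_0^T\log L^+_t\,D(dt)-\int_0^TL^+_t\,dt$ converges $\PP_B$-almost surely to a finite limit.
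\end{thm}

No regularity of $B$ and no condition on the zeros of $A$ are required. The result also shows a limit to Theorem~\ref{thm:ident}: the curve identifies $F$ within the model, but it cannot confirm the model.

\begin{cor}[Fission cannot be told from budding]\label{cor:bud}
Let $m=2$, $c_1<2c_0$ and $B\in\mathcal B$. Consider a population of immortal cells, each of which produces single buds according to a Poisson process with rate $2k_B(\mathrm{age})$. Then $\PP_B$ is absolutely continuous with respect to the law of its growth curve. Hence no test between the two models, based on one curve, is consistent.
\end{cor}

\section{\textsc{Statistical estimation}}\label{sec:stat}

\subsection{Construction of an estimator}

\subsubsection*{Reconstruction formula}
Fix a compact interval $\mathcal D\subset(0,\infty)$ with non-empty interior.

\begin{prop}\label{prop:inv}
Let $B\in\mathcal B$ and $K=1-m\Lap k_B$. Let $O$ be the outer function on $\re z>\lambda/2$ which tends to $1$ at $+\infty$ and satisfies $m|O|^2=m-1+|K|^2$ on the critical line. Then
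\begin{equation}\label{recon}
\Lap f=\frac{O-K}{mO-K}.
\end{equation}
Moreover, there is a constant $C=C(m,c_0,c_1,\mathcal D)$ such that for all $B,B'\in\mathcal B$,
$$\|B-B'\|_{L^2(\mathcal D)}\leq C\,|k_B-k_{B'}|_{2,\lambda_B/2}.$$
\end{prop}

\subsubsection*{Function spaces and the estimator}
For $\beta>0$, let $\|\cdot\|_{\mathcal H^\beta}$ be the H\"older norm on $(0,\infty)$, including the supremum norms of the derivatives of order less than $\beta$. Fix $c_2>0$ and set
$$\mathcal B^\beta=\{B\in\mathcal B:\|B\|_{\mathcal H^\beta}\leq c_2\},\qquad \varepsilon_T=T^{-\beta/(2\beta+1)},\qquad n=T\varepsilon_T^2=T^{1/(2\beta+1)}.$$
Let $\theta_0=c_0/8$, and let $(B_i)$ be a minimal $\varepsilon_T$-net of $\mathcal B^\beta$ for $|\cdot|_{\infty,\theta_0}$. With $\varphi_j(x)=x^je^{-x}$, define the sieve
$$\mathcal S_T=\bigcup_i\Big\{k_{B_i}+\sum_{0\leq j<J}\vartheta_j\varphi_j:\ \vartheta\in[-1,1]^J\Big\}.$$
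The integer $J$ depends only on the class and is given by Lemma~\ref{lem:class}. The $J$ continuous parameters allow the fit to follow the growing modes of the curve. Let $\widehat k_T$ be a measurable minimiser over $k'\in\mathcal S_T$ of
$$\mathcal C_T(k')=\int_0^T\frac{(k'*Z)(t)^2}{N_t}dt-2\int_0^T\frac{k'*Z(t)}{N_{t-}}D(dt).$$
Finally, let $\widehat B_T$ be the first $B_i$ that minimises $|\widehat k_T-k_{B_i}|_{2,\lambda_{B_i}/2}$.

\subsection{Convergence results for $\widehat B_T$}

\begin{thm}[Upper rate of convergence]\label{thm:up}
For every $\beta>0$,
$$\lim_{x\to\infty}\ \sup_{T\geq1}\ \sup_{B\in\mathcal B^\beta}\PP_B\big(\|\widehat B_T-B\|_{L^2(\mathcal D)}\geq x\,\varepsilon_T\big)=0.$$
\end{thm}

\begin{thm}[Lower rate of convergence]\label{thm:low}
Let $\beta>0$, and let $B_0$ satisfy $c_0<\inf B_0\leq\sup B_0<c_1$ and $\|B_0\|_{\mathcal H^\beta}<c_2$. There is $c>0$ such that, for every $\delta>0$,
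$$\liminf_{T\to\infty}\ \inf_{\widehat B}\ \sup_{B\in\mathcal B^\beta,\,|B-B_0|_\infty\leq\delta}\PP_B\big(\|\widehat B-B\|_{L^2(\mathcal D)}\geq c\,\varepsilon_T\big)\geq\tfrac18,$$
where the infimum is over all $\mathcal G_T$-measurable estimators.
\end{thm}

The zeros of $A$ to the right of the critical line are fitted much more accurately than $B$ itself.

\begin{prop}\label{prop:roots}
Let $B\in\mathcal B^\beta$ and $A(z)=0$ with $\re z>\lambda/2$. There is a constant $C$ such that, with probability tending to one,
$$|1-m\Lap\widehat k_T(z)|\leq\exp\big(-(\re z-\lambda/2)T+Cn\big).$$
\end{prop}

\subsection{Discussion of the results}

\subsubsection*{Where the information lies}
Apart from finitely many growing modes, the information on $B$ is carried by the correlations of the demographic noise. Signal and noise then both scale like $\sqrt{N_t}$, so each unit of time brings the same amount of information, whatever the size of the population. This explains the rate $T^{-\beta/(2\beta+1)}$, which is of order $(\log N_T)^{-\beta/(2\beta+1)}$. The exponent is that of a direct problem because \eqref{recon} involves no differentiation.

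\subsubsection*{Slow convergence to equilibrium}
When $c_1/c_0$ and $c_2$ are large, $\mathcal B^\beta$ contains nearly deterministic lifetimes, for which $A$ has many zeros beyond the critical line. Slow mixing of this kind degrades the rate proved in \cite{HO}. For the growth curve it costs nothing, and Proposition~\ref{prop:roots} shows that it yields additional, exponentially precise information.

\subsubsection*{Limitations}
We use the exact jump times of $N$, and we do not treat sampled or noisy counts or a random number of children. The estimator requires $\beta$ to be known. Its sieve is very large, so it establishes the rate but is not meant for computation.

\section{\textsc{Proofs}}\label{sec:proofs}

When $B$ ranges over $\mathcal B$ or $\mathcal B^\beta$, the constants $C,c$ and the symbols $\lesssim$, $\asymp$, $O_\PP$ are uniform over the class. So is the expression {\it with high probability}, which means with probability tending to one as $T\to\infty$. In statements about an arbitrary $F$, constants may depend on $F$.

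\subsection{Preliminaries}

\subsubsection*{Centred sums over the tree}
Let $U=\E Z=\sum_{j\geq0}m^jF^{*j}$. As $e^{-\lambda t}U(dt)$ is the renewal measure of a probability on $(0,\infty)$, we have $U([0,t])\lesssim e^{\lambda t}$. List the cells $u_1,u_2,\dots$ in order of birth, breaking ties lexicographically. The lifetimes of $u_1,\dots,u_{i-1}$ determine $u_i$ and $b_{u_i}$, and $\zeta_{u_i}$ is independent of them with distribution $F$. So if $\int\phi(b,x)F(dx)=0$ for every $b$, then $\sum_u\phi(b_u,\zeta_u)$ is a sum of martingale differences, and
\begin{equation}\label{ortho}
\E\Big[\Big(\sum_u\phi(b_u,\zeta_u)\Big)^2\Big]=\iint\phi(b,x)^2F(dx)U(db).
\end{equation}
We call such a sum {\it centred}. The basic example comes from the signed measure
$$\Gamma=Z-mF*Z=\delta_0+m\sum_u\big(\delta_{d_u}-\delta_{b_u}*F\big),$$
which satisfies $Z=U*\Gamma$. By \eqref{ortho},
\begin{equation}\label{Gamma}
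\E\,\Gamma([0,t])=1,\qquad \E\,\Gamma([0,t])^2\lesssim e^{\lambda t}.
\end{equation}
Hence
$$G(z)=\int_0^\infty e^{-zt}\,\Gamma([0,t])dt\qquad\text{and}\qquad W(z)=zG(z)$$
are almost surely analytic on $\re z>\lambda/2$. We have $\E W(z)=1$, and $W=A\,\Lap Z$ for $\re z>\lambda$. Let $W_u$ be the copy of $W$ built on the subtree rooted at $u$.

\begin{lem}\label{lem:W}
Let $F$ be arbitrary, and let $A(z)=0$ with $\re z>\lambda/2$. Then
\begin{equation}\label{smooth}
W(z)=\sum_{|u|=j}e^{-zb_u}W_u(z)\quad\text{for every }j,
\end{equation}
and $W(z)\neq0$ almost surely.
\end{lem}

\begin{proof}
Splitting $Z$ at the first division gives $W=A+e^{-z\zeta_\varnothing}\sum_{i=1}^mW_i$ for $\re z>\lambda$, hence for $\re z>\lambda/2$ by analyticity. Iterating at a zero of $A$ gives \eqref{smooth}.

If $W(z)$ is deterministic, it equals $1$. Otherwise, realise each $W_u(z)$, $|u|=j$, as a fair random choice between two independent copies, and condition on these copies and on the $b_u$. The right side of \eqref{smooth} becomes a constant plus a Rademacher sum, whose number $p_j$ of non-zero coefficients tends to infinity in probability. By the Littlewood-Offord inequality \cite{Erdos}, applied after a generic real projection, its atoms have mass $O(p_j^{-1/2})$. Let $j\to\infty$.
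\end{proof}

\subsubsection*{Moment estimates}
Put $\underline W=\inf_te^{-\lambda t}N_t$ and $\overline W=\sup_te^{-\lambda t}N_t$. The stable age density is $p(x)=\frac{\lambda m}{m-1}e^{-\lambda x}S(x)$.

\begin{lem}\label{lem:mom}
The following hold uniformly in $B\in\mathcal B$.
\begin{itemize}
\item[(i)] For $s\leq t$, $\E[N_t|\mathcal F_s]\asymp N_se^{\lambda(t-s)}$ and $\E[N_t^2|\mathcal F_s]\lesssim N_s^2e^{2\lambda(t-s)}$. The same bounds, with $1$ in place of $N_s$, hold for the family of one cell alive at time $s$.
\item[(ii)] $\E\overline W^2\lesssim1$, and $\PP(\underline W\leq w)\lesssim w^c$ for some $c>0$.
\item[(iii)] For bounded $\Phi$,
$$\E\Big[\Big(\sum_{u\in\partial\mathcal T_t}\Phi(t-b_u)-N_t\int\Phi p\Big)^2\Big]\lesssim|\Phi|_\infty^2\,e^{(2\lambda-c_0/2)t}.$$
\item[(iv)] For bounded $g$ and $T\geq1$, $\E\|g*Z\|_T^2\lesssim T\|g*U\|_T^2$.
\end{itemize}
\end{lem}

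\begin{proof}
The reproductive value $V(x)=m\E[e^{-\lambda(\zeta-x)}|\zeta>x]$ satisfies $V\asymp1$, $V(0)=1$ and $V'+B(m-V)=\lambda V$. Thus
$$\mathcal W_t=e^{-\lambda t}\sum_{u\in\partial\mathcal T_t}V(t-b_u)$$
is a martingale comparable to $e^{-\lambda t}N_t$. Its jumps have size $O(e^{-\lambda t})$ and rate at most $c_1N_t$, so $\operatorname{Var}(\mathcal W_\infty|\mathcal F_s)\lesssim e^{-2\lambda s}N_s$. This gives (i) and, by Doob's inequality, the bound on $\overline W$ and
$$\PP\big(\inf_{t\geq s}\mathcal W_t<\mathcal W_s/2\big)\lesssim\E[1/N_s].$$
The drift of $1/N_t$ is at most $-c_0/(2N_t)$, so $\E[1/N_s]\leq e^{-c_0s/2}$. Outside the event above, $\underline W\gtrsim e^{-\lambda s}$. This proves (ii).

The second moment estimate in the proof of \cite[Theorem 3]{HO} bounds the left side of (iii) by $C|\Phi|_\infty^2(1+t)e^{(2\lambda-\min\{\lambda,2\rho\})t}$, where $\rho$ is the infimum of the hazard rate of $f_H$. That hazard rate is at least $B$, so $\min\{\lambda,2\rho\}\geq c_0$ and (iii) follows.

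For (iv), write $g*Z=h*\Gamma$ with $h=g*U$. By (i), the measure $mF*U=U-\delta_0$ has a density $O(e^{\lambda t})$. So \eqref{ortho} gives $\E(h*\Gamma)(t)^2\lesssim h(t)^2+\int_0^th(t-r)^2e^{\lambda r}dr$, which we integrate against $e^{-\lambda t}dt$.
\end{proof}

\begin{lem}\label{lem:TV}
Let $P,P'$ be laws of growth curves with predictable intensities $\alpha_t,\alpha'_t\asymp N_{t-}$. For $T\leq\infty$ and $\eta>0$, their total variation distance on $\mathcal G_T$ is at most
$$\sqrt\eta+P\Big(\int_0^T\frac{(\alpha_t-\alpha_t')^2}{\alpha_t'}dt>\eta\Big).$$
\end{lem}

\begin{proof}
Let $\tau$ be the first time the integral exceeds $\eta$. Let $P''$ have intensity $\alpha$ up to $\tau$ and $\alpha'$ afterwards. The distance between $P$ and $P''$ is at most $P(\tau<T)$. Since $\alpha\log(\alpha/\alpha')-\alpha+\alpha'\leq(\alpha-\alpha')^2/\alpha'$, the Kullback divergence of $P''$ from $P'$ is at most $\eta$ on every finite horizon. Pinsker's inequality concludes.
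\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}

The strong law of Nerman \cite{Nerman}, and of Gatzouras \cite{Gatzouras} in the lattice case, applies since the number of children is constant. It shows that $e^{-\lambda t}Z([0,t])$ is almost surely bounded away from $0$ and $\infty$. In particular the path determines $\lambda$, and
$$\Sigma_T=\sum_{b_u\leq T}e^{-\lambda b_u}$$
satisfies $\liminf_T\Sigma_T/T>0$ almost surely.

\begin{lem}\label{lem:energy}
For arbitrary $F$ and bounded $g$, as $T\to\infty$,
$$\frac{\|g*\Gamma\|_T^2}{\Sigma_T}\longrightarrow\sigma^2(g)=\frac m{2\pi}\int_\R\Big[|\Lap g|^2\big(1-m|\Lap F|^2\big)\Big]\big(\tfrac\lambda2+i\omega\big)d\omega\quad\text{in probability.}$$
\end{lem}

\begin{proof}
Set $X_u(t)=me^{-\lambda t/2}\big(g(t-d_u)-g*F(t-b_u)\big)$, so that $|X_u(t)|\lesssim e^{-\lambda t/2}\one_{\{t>b_u\}}$. Let $Y_T=\sum_{b_u\leq T}X_u$. On $[0,T]$ we have $e^{-\lambda t/2}g*\Gamma=e^{-\lambda t/2}g+Y_T$, and \eqref{ortho} gives $\E\int_T^\infty Y_T^2\lesssim1$. Hence $\|g*\Gamma\|_T=\|Y_T\|_{L^2}+O_\PP(1)$. With $Y^{(i)}=X_{u_1}+\dots+X_{u_i}$,
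$$\|Y_T\|_{L^2}^2=\sum_{b_u\leq T}\|X_u\|_{L^2}^2+2\sum_{i:\,b_{u_i}\leq T}\langle X_{u_i},Y^{(i-1)}\rangle.$$
On the critical line, $e^{-z\zeta}$ has variance $1/m-|\Lap F(z)|^2$. So Plancherel's theorem gives $\E[\|X_u\|_{L^2}^2|b_u]=\sigma^2(g)e^{-\lambda b_u}$. As $\int e^{-2\lambda b}U(db)<\infty$, the first sum is $\sigma^2(g)\Sigma_T+O_\PP(1)$ by \eqref{ortho}.

The second sum is a martingale. By the Cauchy-Schwarz inequality, its predictable variation is at most a constant times
$$\sum_{0\leq j\leq T}e^{-\lambda j}Z([0,j+1])\int_j^\infty\max_{i:\,b_{u_i}\leq j+1}Y^{(i)}(t)^2dt.$$
The factors $e^{-\lambda j}Z([0,j+1])$ are almost surely bounded, and the integrals have bounded expectations by Doob's inequality and \eqref{ortho}. The variation is thus $O_\PP(T)$, and the martingale is $O_\PP(\sqrt T)$ by Lenglart's inequality.
\end{proof}

Suppose now that the measure $\PP_F\wedge\PP_{F'}$ is not zero. Almost sure statements and limits in probability under either law hold under this measure. In particular $F$ and $F'$ have the same $\lambda$. We build $\Gamma,W$ with $F$ and $\Gamma',W'$ with $F'$ from the same path $Z$, and write $A'=1-m\Lap F'$.

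\step1 {\it The moduli agree.} For bounded $g$, we have the pathwise identity
$$(g-mg*F')*\Gamma=(g-mg*F)*\Gamma'.$$
Applying Lemma~\ref{lem:energy} to both sides yields $\int|\Lap g|^2\Delta\,d\omega=0$ on the critical line, where
$$\Delta=|A'|^2(1-m|\Lap F|^2)-|A|^2(1-m|\Lap F'|^2)$$
is bounded, continuous and even in $\omega$. Taking $g(x)=e^{\lambda x/2}\cos(\omega_0x)\one_{\{x\leq\ell\}}$ and letting $\ell\to\infty$ shows that $\Delta(\omega_0)=0$ for every $\omega_0$. Now use the identity
\begin{equation}\label{algebra}
(m-1)(1-m|w|^2)+|1-mw|^2=m|1-w|^2,\qquad w\in\mathbb C.
\end{equation}
It turns $\Delta=0$ into $|\mathcal R|=|\mathcal R'|$ on the line, where $\mathcal R=A/(1-\Lap F)$ and $\mathcal R'=A'/(1-\Lap F')$.

\step2 {\it The zeros agree.} We have $A'W=AW'$ for $\re z>\lambda$, hence for $\re z>\lambda/2$. By Lemma~\ref{lem:W}, $W$ vanishes at none of the countably many zeros of $A$ in this half-plane, and $W'$ at none of those of $A'$. So $A$ and $A'$ have the same zeros there, with the same multiplicities.

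\step3 The functions $\mathcal R$ and $\mathcal R'$ are bounded and analytic on $\re z>\lambda/4$, and tend to $1$ as $\re z\to\infty$. Consider their canonical factorisations on $\re z>\lambda/2$ \cite[Chapter II]{Garnett}. Analyticity across the line excludes a singular measure on it, and the limit at $+\infty$ excludes a factor $e^{-cz}$ with $c>0$. The outer factors agree by Step 1 and the Blaschke products by Step 2. So $\mathcal R/\mathcal R'$ is constant, and equal to $1$. As $w\mapsto(1-mw)/(1-w)$ is injective, $\Lap F=\Lap F'$ and $F=F'$. \qed

\subsection{Proof of Theorem~\ref{thm:lin} and Corollary~\ref{cor:bud}}

Fix $t>0$. We write $I_t-L_t$ as the conditional expectation of a centred sum $Y$. We then show that a multiple of $Y$ is close to a sum over pairs of cells whose conditional expectation is exactly zero.

\step1 {\it A centred sum.} Almost surely no division occurs at time $t$. Give each cell born before $t$ the state $w_u=(x_u,y_u)$, where $x_u=t-b_u$, and $y_u=t-d_u$ if $u$ is dead at time $t$, $y_u=\star$ otherwise. Define
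$$g(x,\star)=B(x)-q(x),\qquad g(x,y)=a(y)-q(x),\qquad Y=\sum_ug(w_u).$$
Since $Z=\delta_0+mD$, we have $L_t=q*Z(t)-a*D(t)-a(t)/m$. Therefore
\begin{equation}\label{IL}
I_t-L_t=\E[Y|\mathcal G_t]+a(t)/m.
\end{equation}
The first equation in \eqref{system} says that $Y$ is centred. Its terms are bounded, so Burkholder's inequality and Lemma~\ref{lem:mom}(i) give
\begin{equation}\label{Y4}
\E Y^4\lesssim e^{2\lambda t}.
\end{equation}

\step2 {\it Truncation.} Let $0<R<t$ and $t_0=t-R$. We discard the cells that died before $t_0$. Let $\pi_x$ be the measure with mass $S(x)$ at $(x,\star)$ and density $f(x-y)$ at $(x,y)$, $0<y<R$. Its total mass is $S((x-R)_+)$. Define $q_R$ and $a_R=\mathcal Pq_R$ by
$$S((x-R)_+)\,q_R(x)=S(x)B(x)+\int_0^Rf(x-y)a_R(y)dy.$$
This expresses $q_R(x)$ as a convex combination of $B(x)$ and of values of $q_R$, with weight at least $e^{-c_1R}$ on $B(x)$. So there is a unique bounded solution, and $c_0\leq q_R\leq c_1$. Set
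$$g_R(x,\star)=B(x)-q_R(x),\qquad g_R(x,y)=\big(a_R(y)-q_R(x)\big)\one_{\{y<R\}},\qquad Y_R=\sum_ug_R(w_u).$$
By construction $\pi_x(g_R)=0$, so $Y_R$ is centred.

The difference $q-q_R$ is bounded by $c_1$, and equals $f*\mathcal P(q-q_R)$ on $(0,R]$. By \eqref{contr} below, $f*\mathcal P$ is a strict contraction for $|\cdot|_{\infty,\lambda/4}$. Hence $|q-q_R|_{\infty,\lambda/4}\leq c_1e^{-\lambda R/4}$. It follows that $|g-g_R|\lesssim e^{\lambda(x-R)/4}$ at every state, and \eqref{ortho} gives
\begin{equation}\label{trunc}
\E(Y-Y_R)^2\lesssim e^{\lambda t-\lambda R/2}.
\end{equation}

\step3 {\it The exchange identity.} For $w=(x,y)$ with $0<y<R$ and $w'=(x',\star)$, set
$$H(w,w')=e^{\lambda y}\,\frac{f(x'-y)}{S(x')}\,\big(q_R(x')-q_R(x)\big).$$
Set $H=0$ for all other pairs of states. Note that $|H|\lesssim e^{CR}$. We claim that
\begin{equation}\label{exchange}
\E[\mathbb H\,|\,\mathcal G_t]=0,\qquad\text{where}\quad\mathbb H=\sum_{u,v}H(w_u,w_v).
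\end{equation}

Let $\tau_1<\dots<\tau_r$ be the division times before $t$. Name each cell other than the ancestor by the division that created it and its rank among its siblings. These names and the corresponding birth times are $\mathcal G_t$-measurable. A genealogy is then the same thing as an injective map $\sigma$ which assigns to each $j\leq r$ a cell born strictly before $\tau_j$, namely the one that divides at $\tau_j$. Its conditional probability given $\mathcal G_t$ is
$$P(\sigma)\ \propto\ \prod_{j\leq r}f(\tau_j-b_{\sigma(j)})\prod_{v\notin\operatorname{im}\sigma}S(x_v).$$
Thus $\E[\mathbb H|\mathcal G_t]$ is a sum over triples $(\sigma,j,v)$ with $\tau_j>t_0$, $v\notin\operatorname{im}\sigma$ and $b_v<\tau_j$. (Recall that $f$ vanishes on $(-\infty,0]$.) For such a triple, put $u=\sigma(j)$ and let $\sigma'$ be $\sigma$ with the value $u$ replaced by $v$. The map $(\sigma,j,v)\mapsto(\sigma',j,u)$ is an involution, and
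$$P(\sigma)\frac{f(\tau_j-b_v)}{S(x_v)}=P(\sigma')\frac{f(\tau_j-b_u)}{S(x_u)}.$$
The remaining factor $e^{\lambda(t-\tau_j)}(q_R(x_v)-q_R(x_u))$ changes sign under the involution. This proves \eqref{exchange}.

\step4 {\it Hoeffding decomposition.} Condition on $\mathcal F_{t_0}$. The cells with $b_u<t$ and $d_u>t_0$ form $N_{t_0}$ independent families, one for each $i\in\partial\mathcal T_{t_0}$. Let $\mu_i$ be the point measure of the states in family $i$. Put $\bar\mu_i=\E[\mu_i|\mathcal F_{t_0}]$, $\mu=\sum_i\mu_i$ and $\bar\mu=\sum_i\bar\mu_i$. Viewing $H$ as a bilinear form on measures, we have $\mathbb H=H(\mu,\mu)$. Moreover
$$\bar\mu=\int\pi_x\,\nu(dx),\qquad \nu=\sum_{i\in\partial\mathcal T_{t_0}}\nu_{t_0-b_i}.$$
Here, for a founder of age $v$ at time $t_0$, $\nu_v$ is the sum of $S(v)^{-1}\delta_{v+R}$ and of the mean measure of the $x_u$ over its strict descendants born before $t$.

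The quantity
$$H(\pi_x,\pi_{x'})=\big(q_R(x')-q_R(x)\big)\int_0^Re^{\lambda y}f(x-y)f(x'-y)dy$$
is antisymmetric in $(x,x')$. Consequently $H(\bar\mu,\bar\mu)=0$, and the function
$$\bar H(w)=H(\delta_w,\bar\mu)+H(\bar\mu,\delta_w)$$
satisfies $\pi_x(\bar H)=0$ for all $x$. In particular
$$\mathbb H-\mu(\bar H)=\sum_{i,j}H(\mu_i-\bar\mu_i,\mu_j-\bar\mu_j).$$
The family sizes have conditional second moments $O(e^{2\lambda R})$. So the diagonal terms contribute $O(N_{t_0}e^{CR})$ in conditional $L^1$. The off-diagonal terms attached to distinct pairs $\{i,j\}$ are orthogonal, so they contribute $O(N_{t_0}e^{CR})$ in conditional $L^2$. Hence
\begin{equation}\label{degen}
\E|\mathbb H-\mu(\bar H)|\lesssim e^{\lambda t+CR}.
\end{equation}

\step5 {\it The linear term.} For $0<y<R$ we have $\bar H(x,y)=\alpha_1(y)-q_R(x)\alpha_0(y)$, where
$$\alpha_j(y)=e^{\lambda y}\int f(x'-y)\,q_R(x')^j\,\nu(dx'),\qquad j=0,1.$$
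A population started from the age density $p$ has mean birth rate $\frac{\lambda m}{m-1}e^{\lambda r}$ after a time $r$, since this function solves the renewal equation for births. Therefore
$$\int_0^\infty\nu_v(dx)\,p(v)dv=\tfrac{\lambda m}{m-1}e^{\lambda(R-x)}dx\quad\text{on }(0,\infty).$$
If $\nu$ were replaced by $N_{t_0}$ times this measure, $\alpha_0$ and $\alpha_1$ would become $\Theta$ and $\Theta\,\mathcal Pq_R=\Theta a_R$, where
$$\Theta=\tfrac\lambda{m-1}e^{\lambda R}N_{t_0}.$$
Put $e_0=\alpha_0-\Theta$ and $e_1=\alpha_1-\Theta a_R$. For fixed $y$, $\alpha_j(y)$ is the sum over $\partial\mathcal T_{t_0}$ of a deterministic function of the age, bounded by $Ce^{CR}$. So Lemma~\ref{lem:mom}(iii) gives
$$\E\,e_j(y)^2\lesssim e^{(2\lambda-c_0/2)t+CR}.$$

The function $\chi=\bar H-\Theta g_R$ is $\mathcal F_{t_0}$-measurable. It satisfies $\chi(x,y)=e_1(y)-q_R(x)e_0(y)$ and $\pi_x(\chi)=0$. The latter relation and the Cauchy-Schwarz inequality give
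$$S(x)\chi(x,\star)^2\leq e^{c_1R}\int_0^Rf(x-y)\chi(x,y)^2dy.$$
Since $f(x-y)\leq c_1\pi_x(1)$ for $y<R$, we obtain $\pi_x(\chi^2)\lesssim e^{CR}\pi_x(1)\int_0^R(e_0^2+e_1^2)$.

Given $\mathcal F_{t_0}$, list the founders first and their descendants next, in order of birth. As $\pi_x(\chi)=0$, the terms of $\mu(\chi)$ are then martingale differences, and
$$\E[\mu(\chi)^2|\mathcal F_{t_0}]=\bar\mu(\chi^2)\lesssim e^{CR}N_{t_0}\int_0^R(e_0^2+e_1^2).$$
Take square roots and then expectations, using the Cauchy-Schwarz inequality. Since $\mu(\chi)=\mu(\bar H)-\Theta Y_R$, we get with \eqref{degen}
$$\E|\mathbb H-\Theta Y_R|\lesssim e^{(3\lambda/2-c_0/4)t+CR}.$$
Now $\Theta$ is $\mathcal G_t$-measurable. So \eqref{exchange} yields
\begin{equation}\label{key}
\E\Big[\Theta\,\big|\E[Y_R|\mathcal G_t]\big|\Big]\lesssim e^{(3\lambda/2-c_0/4)t+CR}.
\end{equation}

\step6 {\it Conclusion.} With $C$ as in \eqref{key}, fix $0<\delta\leq1/2$ such that $C\delta\leq c_0/16$. Take $R=\delta t$ and $\eta=c_0\delta/12$. On the event
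$$\Omega_t=\{N_r\geq e^{\lambda r-\eta t}\text{ for all }r\leq t\}\in\mathcal G_t,$$
we have $\Theta\gtrsim e^{(\lambda-\eta)t}$. By \eqref{trunc} and \eqref{key}, the variable $X=\one_{\Omega_t}\E[Y|\mathcal G_t]$ therefore satisfies $\E|X|\lesssim e^{(\lambda/2-3\eta)t}$. With \eqref{Y4},
$$\E X^2\leq(\E|X|)^{2/3}(\E X^4)^{1/3}\lesssim e^{(\lambda-2\eta)t}.$$
By \eqref{IL}, it follows that
$$\E\big[\one_{\Omega_t}(I_t-L_t)^2/N_t\big]\lesssim e^{-\eta t}.$$
If $\underline W\geq e^{-\eta s}$, then $\Omega_t$ holds for all $t\geq s$. Integration over $t\geq s$, Markov's inequality and Lemma~\ref{lem:mom}(ii) give \eqref{filter} for a small enough $\gamma$.

Since $I_t\geq c_0N_{t-}$, we have $|I_t-L_t^+|\leq|I_t-L_t|$. So \eqref{TV} follows from Lemma~\ref{lem:TV}. The laws $\QQ^s_B$ and $\QQ_B^0$ are equivalent on $\mathcal G_s$ and have the same conditional law given $\mathcal G_s$, so they are equivalent. A $\QQ_B^0$-null set thus has $\PP_B$-probability at most $Ce^{-\gamma s}$ for every $s$, and $\PP_B\ll\QQ^0_B$. The density on $\mathcal G_T$ then converges $\PP_B$-almost surely to a limit in $(0,\infty)$, which is the last assertion of the theorem.

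In Corollary~\ref{cor:bud} we have $k\geq c_0-c_1/2>0$. The budding population has intensity $L_t+k(t)\asymp N_{t-}$, and $\int_s^\infty k(t)^2N_t^{-1}dt\lesssim e^{-\lambda s}/\underline W$. So the last paragraph applies with $L_t+k(t)$ in place of $L_t^+$. \qed

\subsection{Proof of Theorem~\ref{thm:up} and Proposition~\ref{prop:roots}}

The following deterministic facts are proved in the appendix.

\begin{lem}\label{lem:class}
There is an integer $J$ such that, uniformly in $B,B'\in\mathcal B^\beta$:
\begin{itemize}
\item[(i)] $|\lambda_B-\lambda_{B'}|+|k_B-k_{B'}|_{\infty,\theta_0}\lesssim|B-B'|_{\infty,\theta_0}$, and the net $(B_i)$ has at most $e^{Cn}$ elements.
\item[(ii)] For every bounded $g$ there is $\varphi=\sum_{j<J}\vartheta_j\varphi_j$ such that
$$\max_j|\vartheta_j|+\|(g-\varphi)*U\|\lesssim|g|_{\infty,\theta_0}.$$
\item[(iii)] The set $\mathcal Z$ of zeros of $A$ in $\re z>0$ lies in a fixed bounded set and has at most $J$ elements. For $\re z\geq c_0/2$, we have $|A(z)|\gtrsim\min\{1,\operatorname{dist}(z,\mathcal Z)\}^J$.
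\end{itemize}
\end{lem}

The next lemma deals with obstacle 3). It says that every mode which is large in the mean is visible in the observed path. We use Carleson's corona theorem with bounds \cite[Chapter VIII]{Garnett}: if $h_1,h_2$ are analytic on a half-plane and $\delta\leq|h_1|+|h_2|\leq1$, then $v_1h_1+v_2h_2=1$ for some analytic $v_1,v_2$ bounded by $C\delta^{-C}$, where $C$ is an absolute constant.

\begin{lem}\label{lem:corona}
With high probability, for all bounded $g$,
$$\|g*U\|_T\leq e^{Cn}\big(\|g*Z\|_T+\|g\|\big).$$
\end{lem}

\begin{proof}
Let $\Pi=\{\re z>\lambda/2+2/T\}$ and $\Pi'=\{\re z>\lambda/2+1/T\}$. By \eqref{Gamma}, the supremum over $\Pi'$ of $|G|+|dG/dz|$ has expectation $O(T^2)$, so it is at most $T^3$ with high probability.

Let $z\in\mathcal Z\cap\Pi'$. By \eqref{Gamma}, $\E|W(z)|^2\lesssim T^2$. The variables $\widetilde W_u=\sum_{i\leq m}W_{ui}(z)$ have mean $m\geq2$, so $\PP(|\widetilde W_u|\geq1)\gtrsim T^{-2}$ by the Cauchy-Schwarz inequality. Take $j=\lceil3\log_mT\rceil$ and write \eqref{smooth} as
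$$W(z)=\sum_{|u|=j}e^{-zd_u}\widetilde W_u.$$
With high probability, some $u$ in generation $j$ has $|\widetilde W_u|\geq1$. Choose the first one. This choice is independent of the lifetimes in generations $0,\dots,j$, so $d_u\leq\sqrt n$ with high probability. Given all lifetimes other than $\zeta_u$, the inequality $|W(z)|\leq e^{-n}$ confines $e^{-d_u\re z}$ to an interval of length $2e^{-n}$. Together with $d_u\leq\sqrt n$, it confines $\zeta_u$ to an interval of length $O(e^{-n+\lambda\sqrt n})$. As $f\leq c_1$, we conclude that with high probability $|G|\gtrsim e^{-n}$ at every point of $\mathcal Z\cap\Pi'$.

If $z\in\Pi$ is within $e^{-2n}$ of $\mathcal Z$, it follows that $|G(z)|\geq e^{-2n}$ for large $T$. Otherwise $|A(z)|\gtrsim e^{-2Jn}$. The corona theorem gives $v_1,v_2$, analytic and bounded by $e^{Cn}$ on $\Pi$, such that $v_1G+v_2A=1$. Multiplying by $\Lap g/A$, we get for $\re z>\lambda$
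$$\Lap(g*U)=z^{-1}v_1\,\Lap(g*Z)+v_2\,\Lap g.$$
By the Paley-Wiener theorem, multiplication by a bounded analytic function on $\Pi$ is a causal operator, whose norm for $|\cdot|_{2,\lambda/2+2/T}$ is the supremum of that function. By causality, we may replace $g*Z$ by its restriction to $[0,T]$ when computing $g*U$ on $[0,T]$. On that interval, the weights for $\lambda/2+2/T$ and $\lambda/2$ are within a factor $e^2$.
\end{proof}

We turn to the theorem. Since $\widehat B_T$ is bounded, it suffices to consider large $T$. Let $M(dt)=D(dt)-I_tdt$, and define
$$\mathcal Q(g)^2=\int_0^T\frac{(g*Z)^2}{N_t}dt,\qquad\mathcal M(g)=\int_0^T\frac{g*Z}{N_{t-}}M(dt),\qquad d(g)=\|g*U\|_T.$$
Let $\Xi^2=\int_0^\infty(I_t-L_t)^2N_t^{-1}dt$. By \eqref{filter} and the bound $|I_t-L_t|\lesssim N_t$, we have $\Xi=O_\PP(1)$. The set $\mathcal S=\mathcal S_T-k$ is uniformly bounded. It is a union of at most $e^{Cn}$ pieces, each contained in a translate of $E=\operatorname{span}\{\varphi_j:j<J\}$. Put $\widehat g=\widehat k_T-k$. Expanding the contrast gives
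\begin{equation}\label{contrast}
\big|\mathcal C_T(k+g)-\mathcal C_T(k)-\mathcal Q(g)^2+2\mathcal M(g)\big|\leq2\,\Xi\,\mathcal Q(g).
\end{equation}

\step1 We show that, with high probability,
\begin{equation}\label{dev}
|\mathcal M(g)|\leq\tfrac13\mathcal Q(g)^2+Cn\quad\text{for all }g\in\mathcal S.
\end{equation}
For fixed $g\in\mathcal S$, the martingale $\mathcal M(g)$ has bounded jumps and predictable variation at most $c_1\mathcal Q(g)^2$. Its exponential supermartingale, with a small fixed parameter, gives
\begin{equation}\label{expo}
\PP\big(|\mathcal M(g)|>\tfrac1{16}\mathcal Q(g)^2+Cx\big)\leq2e^{-x},\qquad x>0.
\end{equation}
Apply Lemma~\ref{lem:mom}(ii), (iv) and Lenglart's inequality to a basis of $E$ that is orthonormal for $d$. Together with Lemma~\ref{lem:corona}, this shows that with high probability
\begin{align}
\mathcal Q(\varphi)+|\mathcal M(\varphi)|&\leq T\,d(\varphi)&&\text{for all }\varphi\in E,\label{rem}\\
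d(g)&\leq e^{C_1n}\big(\mathcal Q(g)+1\big)&&\text{for all }g\in\mathcal S,\label{dQ}
\end{align}
for some constant $C_1$.

We have $d\leq e^{CT}$ on $\mathcal S$. Let $\varrho=e^{-C_1n}/(4T)$. For each piece of $\mathcal S$ and each integer $0\leq l\leq CT+1$, choose a $\varrho e^l$-net, for $d$, of the part of the piece where $d\leq e^l$. Each net needs at most $(5/\varrho)^J$ points, so there are at most $e^{Cn}$ points in all. By \eqref{expo}, with high probability all these points $g'$ satisfy $|\mathcal M(g')|\leq\mathcal Q(g')^2/16+Cn$.

Given $g\in\mathcal S$, take the least $l\geq0$ with $d(g)\leq e^l$, and the nearest point $g'$ of the corresponding net. Then $g-g'\in E$, and \eqref{rem} and \eqref{dQ} give
$$\mathcal Q(g-g')+|\mathcal M(g-g')|\leq T\varrho e^l\leq\mathcal Q(g)+1.$$
So $|\mathcal M(g)|\leq(2\mathcal Q(g)+1)^2/16+\mathcal Q(g)+1+Cn$, which implies \eqref{dev}.

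\step2 Let $B_i$ be within $\varepsilon_T$ of $B$. Lemma~\ref{lem:class}(i), and (ii) applied to $k-k_{B_i}$, provide for large $T$ some $g^*\in\mathcal S$ with $d(g^*)\lesssim\varepsilon_T$. Then $\mathcal Q(g^*)^2=O_\PP(T\varepsilon_T^2)=O_\PP(n)$ by Lemma~\ref{lem:mom}. Since $\mathcal C_T(k+\widehat g)\leq\mathcal C_T(k+g^*)$, \eqref{contrast} and \eqref{dev} give
\begin{equation}\label{Qhat}
\mathcal Q(\widehat g)^2=O_\PP(n).
\end{equation}

\step3 We show that, with high probability,
\begin{equation}\label{eigen}
(\underline WT)^{1/2}\|g\|\lesssim\|g*M\|_T+1\quad\text{for all }g\in\mathcal S.
\end{equation}
Fix $g\in\mathcal S$ with $\|g\|\geq T^{-1/2}$, the other case being trivial since $\underline W\leq1$. Let $\ell=2\lambda^{-1}\log T$, so that $\|g\|_\ell^2\geq\|g\|^2/2$ for large $T$. Let $t\geq\ell$ and condition on $\mathcal G_{t-\ell}$. Then $g*M(t)$ is a constant plus the centred variable $\int_{t-\ell}^tg(t-r)M(dr)$. By Lemma~\ref{lem:mom}(i), this variable has variance of order
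$$v=N_{t-\ell}\,e^{\lambda\ell}\|g\|^2\geq1.$$
Its fourth moment is $O(v^2+1)=O(v^2)$, by the same lemma and the Burkholder-Rosenthal inequality. The Paley-Zygmund inequality then gives $c>0$ such that the indicator $\iota_t$ of the event $\{(g*M)(t)^2\geq cv\}$ satisfies $\E[\iota_t|\mathcal G_{t-\ell}]\geq c$.

With $j_T=\lfloor T/\ell\rfloor-1$, Jensen's inequality and successive conditioning yield
$$\E\exp\Big(-\frac1\ell\int_\ell^T\iota_tdt\Big)\leq\frac1\ell\int_0^\ell\E\exp\Big(-\sum_{j=1}^{j_T}\iota_{r+j\ell}\Big)dr\leq(1-c/2)^{j_T}.$$
So $\int_\ell^T\iota_tdt\geq c'T$, except with probability $e^{-c'T/\ell}$. When $\iota_t=1$, we have $e^{-\lambda t}(g*M)(t)^2\geq c\,\underline W\|g\|^2$. This proves \eqref{eigen} for our fixed $g$, with the same exceptional probability.

As $n=o(T/\ell)$, a union bound covers all $g\in\mathcal S$ whose coefficients $\vartheta$ lie on a grid of mesh $1/T$. The remaining $g$ follow, because $\E\|\varphi_j*M\|_T^2\lesssim T$.

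\step4 From $Z=\delta_0+mM+m(I-L)dt+m(k*Z)dt$, we get
$$m\,g*M=g*Z-m\,k*(g*Z)-g-m\,g*(I-L).$$
The functions $g\in\mathcal S$ and $k$ are bounded, so Young's inequality gives
$$\|g*M\|_T\lesssim1+\overline W^{1/2}\big(\mathcal Q(g)+\Xi\big).$$
With \eqref{Qhat} and \eqref{eigen}, we obtain $\|\widehat k_T-k\|=O_\PP(\sqrt{n/T})=O_\PP(\varepsilon_T)$.

For bounded $g$, the map $\theta\mapsto|g|_{2,\theta}$ is Lipschitz on $[c_0/2,\infty)$. So by Lemma~\ref{lem:class}(i), the criterion defining $\widehat B_T$ is $O_\PP(\varepsilon_T)$ at the net point nearest to $B$, hence also at $\widehat B_T$. With $\lambda^+=\max\{\lambda_B,\lambda_{\widehat B_T}\}$, the triangle inequality gives $|k_{\widehat B_T}-k_B|_{2,\lambda^+/2}=O_\PP(\varepsilon_T)$. Proposition~\ref{prop:inv}, in which the roles of $B$ and $B'$ may be exchanged, completes the proof. \qed

\begin{proof}[Proof of Proposition~\ref{prop:roots}]
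By Proposition~\ref{prop:kernel}, $1-m\Lap\widehat k_T(z)=-m\Lap\widehat g(z)$. Put $h=\widehat g*U$, so that $\widehat g=h-mf*h$. Since $A(z)=0$,
$$\int_0^Te^{-zt}\widehat g(t)dt=m\int_0^Te^{-zt}h(t)\int_{T-t}^\infty e^{-zy}f(y)dy\,dt.$$
Its modulus is at most $me^{-T\re z}\int_0^T|h|\lesssim e^{-(\re z-\lambda/2)T}d(\widehat g)$. The integral over $(T,\infty)$ is $O(e^{-T\re z})$. Finally, $d(\widehat g)\leq e^{Cn}$ with high probability, by \eqref{dQ} and \eqref{Qhat}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Constants may now depend on $B_0$, whose associated objects carry the index $0$, and $\lambda=\lambda_{B_0}$. We perturb $B_0$ without moving the zeros that the curve would reveal.

\step1 {\it The perturbations.} Let $P(z)=z\prod_j(z-z_j)$, where the $z_j$ are the zeros of $A_0$ in $\re z\geq\lambda/2$, repeated with multiplicity. This is a real polynomial, of degree $r$ say. Take $h=1/n$, and $n'\asymp n$ disjoint intervals $(x_j,x_j+h)\subset\mathcal D$. For a smooth $\chi\not\equiv0$ with compact support in $(0,1)$ and a small $\alpha>0$, set
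$$\psi_j=\alpha h^{\beta+r}P\big(\tfrac d{dx}\big)\Big[\chi\Big(\frac{\cdot-x_j}h\Big)\Big],\qquad f_\xi=f_0+\sum_j\xi_j\psi_j,\qquad\xi\in\{0,1\}^{n'}.$$
The leading term of $\psi_j$ is $\alpha h^\beta\chi^{(r)}((\cdot-x_j)/h)$. Since $P(0)=0$, the primitive $\Psi_j$ of $\psi_j$ is supported in $(x_j,x_j+h)$, and it is $O(\alpha h^{\beta+1})$. For large $T$, $f_\xi$ is thus a density, with division rate
$$B_\xi=B_0+\sum_j\xi_j\,\frac{\psi_j+B_0\Psi_j}{S_0-\Psi_j}.$$
The sum has H\"older norm $O(\alpha)$ and supremum norm $O(h^\beta)$. So for small $\alpha$ and large $T$, we have $B_\xi\in\mathcal B^\beta$ and $|B_\xi-B_0|_\infty\leq\delta$. Each fraction in the sum, like each $\psi_j$, has squared $L^2$ norm of order $\alpha^2h^{2\beta+1}=\alpha^2/T$.

Choose $0<\theta<\lambda/2$ such that $A_0$ has no zero in $\theta\leq\re z<\lambda/2$. Then $|A_0|\gtrsim1$ on the line $\re z=\theta$. As $\Lap\psi_j$ is $P$ times an entire function, $\Lap\psi_j/A_0$ belongs to the Hardy spaces $H^\infty$ and $H^2$ of $\re z>\theta$. Computing norms on the boundary gives
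\begin{equation}\label{hardy}
\|\Lap\psi_j/A_0\|_{H^2}^2\lesssim\alpha^2/T,\qquad\|A_\xi/A_0-1\|_{H^\infty}\lesssim h^\beta.
\end{equation}
In particular, all the $B_\xi$ have Malthus parameter $\lambda$.

\step2 {\it Neighbouring kernels.} Let $\xi$ and $\xi'$ differ in one coordinate. Denote their associated objects by $k,a,A,U,I,L$ and $k',a',A',U',I',L'$. By \eqref{aLip} below, $\|a-a'\|^2\lesssim\alpha^2/T$. By Proposition~\ref{prop:kernel},
$$m\,\Lap\big((k'-k)*U\big)=\Lap(a-a')+(1+\Lap a')\frac{A-A'}A.$$
So \eqref{hardy} gives $\|(k'-k)*U\|^2\lesssim\alpha^2/T$. By Lemma~\ref{lem:mom}(iv),
\begin{equation}\label{neigh}
\E_{B_\xi}\|L'-L\|_T^2\lesssim\alpha^2.
\end{equation}

\step3 {\it Neighbouring laws.} Fix $s$, and let $\widetilde\QQ$ have intensity $I$ up to time $s$ and $(L')^+$ afterwards. On $\mathcal G_T$,
$$\|\PP_{B_\xi}-\PP_{B_{\xi'}}\|_{TV}\leq\|\PP_{B_\xi}-\widetilde\QQ\|_{TV}+\|\widetilde\QQ-\QQ^s_{B_{\xi'}}\|_{TV}+\|\QQ^s_{B_{\xi'}}-\PP_{B_{\xi'}}\|_{TV}.$$
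The third term is at most $Ce^{-\gamma s}$, by \eqref{TV}. The second is the distance between $\PP_{B_\xi}$ and $\PP_{B_{\xi'}}$ on $\mathcal G_s$. Coupling the lifetimes bounds it by $U([0,s])\int|f_\xi-f_{\xi'}|$, which tends to $0$ as $T\to\infty$. For the first term, we use Lemma~\ref{lem:TV} and
$$\int_s^T\frac{(I_t-(L'_t)^+)^2}{(L_t')^+}dt\lesssim\int_s^\infty\frac{(I_t-L_t)^2}{N_t}dt+\frac{\|L'-L\|_T^2}{\underline W}.$$
By \eqref{filter}, \eqref{neigh} and Lemma~\ref{lem:mom}(ii), the right side is as small as we wish in $\PP_{B_\xi}$-probability, uniformly in $T$ and $\xi$, once $s$ is large and $\alpha$ is small. We fix $s$ and $\alpha$ so that all neighbouring laws are at distance at most $1/2$ for large $T$.

\step4 Given an estimator $\widehat B$, let $B_{\widehat\xi}$ be the element of our family nearest to it in $L^2(\mathcal D)$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, there is $\xi$ for which the Hamming distance between $\widehat\xi$ and $\xi$ has expectation at least $n'/4$. This distance is then at least $n'/8$ with probability at least $1/8$. On that event,
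$$\|\widehat B-B_\xi\|_{L^2(\mathcal D)}^2\geq\tfrac14\|B_{\widehat\xi}-B_\xi\|^2_{L^2(\mathcal D)}\gtrsim\alpha^2n/T=\alpha^2\varepsilon_T^2.$$
This proves the theorem. \qed

\section{\textsc{Appendix}}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:kernel}}

Let $\theta_0\leq\theta\leq\lambda/2$. The operator $q\mapsto f*\mathcal Pq$ has norm at most
\begin{equation}\label{contr}
m\,\Lap f(\theta)\,\Lap f(\lambda-\theta)=1-m\operatorname{Cov}\big(e^{-\theta\zeta},e^{-(\lambda-\theta)\zeta}\big)\leq1-c
\end{equation}
for $|\cdot|_{\infty,\theta}$. Here $c>0$ is uniform over $\mathcal B$, because both exponentials are strictly decreasing in $\zeta$ and $f\gtrsim1$ on $(0,1]$. The value
$$f(x)+f*\mathcal Pq(x)=S(x)B(x)+\int_0^xf(y)\,\mathcal Pq(x-y)dy$$
is a convex combination of $B(x)$ and of values of $q$. So the contraction $q\mapsto f+f*\mathcal Pq$ preserves the functions with values in $[c_0,c_1]$. This gives existence, uniqueness and the bounds. The identity $1-m\Lap k=(1+\Lap a)A$ follows from $\Lap q=(1+\Lap a)\Lap f$.

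Write $\tilde g(x)=e^{-\lambda x/2}g(x)$. The system \eqref{system} becomes the Wiener-Hopf equation
\begin{equation}\label{WHeq}
\tilde a=\kappa*(\delta_0+\tilde a)\quad\text{on }(0,\infty),\qquad\text{where}\quad\kappa(x)=m\int\tilde f(x+y)\tilde f(y)dy.
\end{equation}
The function $\kappa$ is even and non-negative, with mass at most $1-c$ by \eqref{contr}. So \eqref{WHeq} has a unique integrable solution, which is given by the classical factorisation \cite[Chapter XVIII]{Feller}. Indeed, let $\kappa_+$ and $\kappa_-$ be the restrictions of $\sum_{j\geq1}\kappa^{*j}/j$ to the positive and negative half-lines. Then $(\delta_0-\kappa)*\exp^*(\kappa_+)=\exp^*(-\kappa_-)$ vanishes on $(0,\infty)$, whence
\begin{equation}\label{spitzer}
\delta_0+\tilde a=\exp^*(\kappa_+).
\end{equation}
Thus $1+\Lap a$ is an exponential on $\re z\geq\lambda/2$. Since the Fourier transform of $\kappa$ is $m|\Lap f(\lambda/2+i\omega)|^2$, \eqref{WH} follows. \qed

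\medskip
If $B,B'\in\mathcal B$ have the same Malthus parameter, subtracting their equations \eqref{WHeq} and using Young's inequality gives
\begin{equation}\label{aLip}
\|a-a'\|\lesssim\|\kappa-\kappa'\|_{L^2}\lesssim\|f-f'\|.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:inv}}

Consider the function $(1+\Lap a)(1-\Lap f)$. By \eqref{spitzer}, its value at $\lambda/2+z$ is $\exp\Lap\phi(z)$, where
$$\phi=\kappa_+-\sum_{j\geq1}\tilde f^{*j}/j$$
is integrable on $(0,\infty)$. So this function is outer and tends to $1$. By \eqref{algebra} and \eqref{WH}, it has the prescribed modulus, hence it equals $O$. Formula \eqref{recon} follows from
$$mO-K=(m-1)(1+\Lap a),\qquad O-K=(m-1)(1+\Lap a)\Lap f.$$

Now let primes refer to $B'$, and put $\delta=|k-k'|_{2,\lambda/2}$. On $[0,(m-1)c_1]$, the function $A'$ is increasing, with derivative bounded below. Since $a'\geq0$ and $K(\lambda)=0$,
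\begin{equation}\label{lamLip}
|\lambda-\lambda'|\lesssim|A'(\lambda)|\leq|K'(\lambda)|=m|\Lap(k-k')(\lambda)|\lesssim\delta.
\end{equation}
Regard each transform as a function of $\omega$ on its own critical line. As $k'$ is bounded, \eqref{lamLip} and Plancherel's theorem give $\|K-K'\|_{L^2}\lesssim\delta$. The quantity $2\log|O|=\log((m-1+|K|^2)/m)$ is a Lipschitz function of $K$. It is also the Fourier transform of $\phi(|x|)$. Therefore $\|\phi-\phi'\|_{L^2}\lesssim\delta$, and hence $\|O-O'\|_{L^2}\lesssim\delta$.

In \eqref{recon}, $O$ and $K$ are bounded, and $|mO-K|\geq m-1$ by \eqref{WH}. So $e^{-\lambda x/2}f-e^{-\lambda'x/2}f'$ has $L^2$ norm $O(\delta)$. By \eqref{lamLip}, the same holds for $f-f'$ on bounded intervals. Since $B=f/(1-\int_0^\cdot f)$ and the denominator is bounded below on $\mathcal D$, the result follows. \qed

\subsection{Proof of Lemma~\ref{lem:class}}

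(i) If $|B-B'|_{\infty,\theta_0}=\delta$, then $|f-f'|(x)\lesssim\delta e^{-7c_0x/8}$. The first inequality in \eqref{lamLip} gives $|\lambda-\lambda'|\lesssim\delta$, and so $\int|f_H-f_H'|\lesssim\delta$. The maps $q\mapsto f+f*\mathcal Pq$ for $B$ and $B'$ thus differ uniformly by $O(\delta)$ on functions bounded by $c_1$. By \eqref{contr}, their fixed points differ by $O(\delta)$ for $|\cdot|_{\infty,\theta_0}$, and so do $a,a'$ and $k,k'$.

To count the net, cover the restriction of $\mathcal B^\beta$ to $(j,j+1]$ with uniform precision $\varepsilon_Te^{\theta_0j}/2$. By \cite{KT}, the logarithm of the number of balls is $O((\varepsilon_Te^{\theta_0j})^{-1/\beta})$, and one ball suffices for large $j$. The sum over $j$ is $O(\varepsilon_T^{-1/\beta})=O(n)$.

\medskip
For the other two parts, note that $\{f_B:B\in\mathcal B^\beta\}$ is compact in $L^1$, by the Arzel\`a-Ascoli theorem. By the Riemann-Lebesgue lemma, there is $r_0\geq c_0$ such that $|A(z)|\geq1/2$ for all $B\in\mathcal B^\beta$ whenever $\re z\geq0$ and $|z|\geq r_0$.

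\medskip
(ii) Fix $B$, and choose $\theta\in(\theta_0,c_0/2)$ such that $A$ has no zero on $\re z=\theta$. Let $L^2_\theta$ be the space with norm $|\cdot|_{2,\theta}$. By the Paley-Wiener theorem, the range of $h\mapsto h-mf*h$ in $L^2_\theta$ consists of the functions whose Laplace transform vanishes, with multiplicity, at the finitely many zeros of $A$ in $\re z>\theta$. This range is closed and has finite codimension. The $\varphi_j$ span a dense subspace, by completeness of the Laguerre functions. Hence, for $J$ large, the map
$$(h,\vartheta)\mapsto h-mf*h+\sum_{j<J}\vartheta_j\varphi_j$$
from $L^2_\theta\times\R^J$ to $L_\theta^2$ is onto. It remains onto, with uniformly bounded right inverses, when $f$ varies in a small $L^1$ neighbourhood. Finitely many such neighbourhoods cover the class. Finally, if $g=h-mf*h+\varphi$, then $(g-\varphi)*U=h$, and
$$\|h\|\leq|h|_{2,\theta}\lesssim|g|_{2,\theta}\lesssim|g|_{\infty,\theta_0}.$$

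(iii) The functions $A$ are analytic and uniformly bounded on $\re z\geq-c_0/2$, and $|A(r_0)|\geq1/2$. By Jensen's formula, the number of their zeros in $\Omega=\{\re z>0,\,|z|<r_0+1\}$, counted with multiplicity, is uniformly bounded. Increase $J$ so that it exceeds this bound. Divide $A$ by the monic polynomial with these zeros. The quotient is uniformly bounded on $\Omega$, by the maximum principle on $\{\re z>-c_0/2,\,|z|<r_0+2\}$. It has no zero in $\Omega$, and its modulus at $r_0$ is bounded below. By Harnack's inequality, its modulus is bounded below on $\{\re z\geq c_0/2,\,|z|\leq r_0\}$. This gives the stated bound. \qed

\end{document}
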